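# ALMOST SURE LIMIT SETS OF SAMPLE AVERAGE PARETO SETS WITHOUT STRICT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the Sample Average Approximation (SAA) of a stochastic problem with $r$ objectives on a compact set, and the minimization of a further objective over its Pareto set. We do not assume strict convexity. We assume throughout that the integrands have square integrable Lipschitz constants and that the noise is nondegenerate in all linear directions.

To each weakly Pareto point of a convex problem we attach a dimension $d$ and a defect $\delta$. If the integrand contains an independent linear term with a bounded density, then every point with $d\le r-1$ and $\delta\le2$ is almost surely a cluster point of the SAA Pareto sets. If moreover the problem is piecewise linear on a polytope, there are no other cluster points. The threshold $2$ is the one for recurrence of random walks.

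For convex problems, the cluster set in the outcome space is the whole image of the weakly Pareto set. This gives a necessary and sufficient condition for consistency there. Without any convexity, we compute the lower and upper limits of the SAA optimal values when the further objective is affine.

**Keywords:** Optimization over a Pareto set, Stochastic multi-objective optimization, Sample Average Approximation, Recurrence of random walks

**AMS:** 90C29, 90C15, 90C25, 60G50.

## 1. INTRODUCTION

A multi-objective problem asks to minimize a map $g=(g^1,\dots,g^r)$ over a set $S$. With inequalities understood componentwise, a point $x\in S$ is called

- *weakly Pareto* if no $y\in S$ satisfies $g(y)<g(x)$;
- *Pareto* if $g(y)\le g(x)$ implies $g(y)=g(x)$;
- *strictly Pareto* if $g(y)\le g(x)$ implies $y=x$.

A classical way to select one solution is to minimize a further function over the Pareto set. This function is typically linear [18, 1], quasiconcave [4], or a function of the outcome $g(x)$.

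Bonnel and Collonge [5] considered this problem when all objectives are expectations, replaced in practice by averages over $N$ samples. They stressed that one must know whether each true Pareto point is approached by sample Pareto points. For strictly convex objectives they proved that this is so, and deduced that the optimal values converge. Their hypothesis excludes linear and piecewise linear problems, and leaves a basic question open. *Without strict convexity, which points do the sample Pareto sets approach?*

The related results known to us do not answer it. The results of Fliege and Xu [9] and of Li, Wang and Chen [14] are one-sided: they concern the optimality or stationarity of limits of sample solutions. Wegel et al. [22] bound errors in the decision space under strong convexity. Súkeník and Lampert [21] observe that empirical Pareto points need not be close to the true front. Deterministic stability theory [16, 23] treats general perturbations, and does not say which of them sampling produces. The closest result is for one objective. Shapiro and Homem-de-Mello [20] show that, for convex piecewise linear problems with finitely many scenarios, the sample solution set is eventually a face of the true one.

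Our answer rests on three integers attached to a weakly Pareto point $x$ of a convex problem:

- $d$ counts the directions through $x$ along which all objectives are affine;
- $q$ counts those along which all objectives are constant;
- $k$ is the dimension of the set of weight vectors for which $x$ is optimal.

For $x$ to be optimal in the sample problem, the weighted noise must vanish in the $q$ constant directions. The weights can absorb $k$ of these equations. The remaining $\delta=\max(q-k,0)$ must be satisfied by the sample mean itself, up to an error of order $1/N$. This asks a $\delta$-dimensional random walk to return to a bounded set, which happens infinitely often exactly when $\delta\le2$ [6].

We turn this heuristic into a theorem. For every convex problem with an independent linear noise term of bounded density, the points with $d\le r-1$ and $\delta\le2$ are almost surely cluster points. No smoothness or growth condition is needed. For piecewise linear problems on a polytope they are the only cluster points. For general convex problems we prove only the inclusion, and it can be strict.

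The paper is organized as follows. Section 2 states the problems. Section 3 gives the hypotheses, including the moment and nondegeneracy conditions used in all our theorems.

Section 4 concerns the **decision space**. It contains the results just described (Theorems 4.1 and 4.2) and exact criteria for the convergence of optimal values (Theorems 4.3 and 4.4).

Section 5 concerns the **outcome space**, where we identify the cluster set for convex problems.

Section 6 gives three examples. One shows that Theorems 5.1 and 5.2 of [5], which assert consistency in the outcome space, need an additional hypothesis.

## 2. PROBLEM STATEMENT

Let $S\subset\mathbb R^n$, let $\xi$ be a random vector, and let $F^0(x,\xi),\dots,F^r(x,\xi)$ be random functions. Put
$$f^j(x)=\mathbb E\,F^j(x,\xi),\qquad \hat F^j_N(x)=\frac1N\sum_{i=1}^NF^j(x,\xi_i),$$
where the $\xi_i$ are independent copies of $\xi$. The vectors $F$, $f$ and $\hat F_N$ have the components $j=1,\dots,r$.

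Let $\Delta$ be the unit simplex of $\mathbb R^r$, let $\mathbf 1=(1,\dots,1)$, and let $\mu=\mathbf 1/r$. For $g\in C(S,\mathbb R^r)$ and $\lambda\in\mathbb R^r$, write $g_\lambda=\langle\lambda,g\rangle$ and $\|g\|=\max_{j,x}|g^j(x)|$.

We denote by $E^w(g)$, $E(g)$ and $E^s(g)$ the weakly Pareto, Pareto and strictly Pareto sets. We denote by $E^p(g)$ the set of points minimizing $g_\lambda$ for some $\lambda>0$. Thus $E^p(g)\subset E(g)\subset E^w(g)$. We omit the argument when $g=f$, and replace it by a subscript $N$ when $g=\hat F_N$.

The two problems of [5] and their approximations are
$$(D)\qquad V=\min_{x\in E^w}f^0(x),\qquad V_N=\min_{x\in E^w_N}\hat F_N^0(x),$$
$$(O)\qquad V^O=\inf_{x\in E}\phi(f(x)),\qquad V_N^O=\inf_{x\in E_N}\phi(\hat F_N(x)),$$
where $\phi:\mathbb R^r\to\mathbb R$ is continuous.

For sets $A_N$, the set $\limsup A_N$ consists of the cluster points, and $\liminf A_N$ of the limits, of sequences $x_N\in A_N$. We write $\mathbb D(A,B)=\sup_{a\in A}\operatorname{dist}(a,B)$, and $\mathbb H$ for the Hausdorff-Pompeiu distance.

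## 3. PRELIMINARIES

The following four hypotheses are **in force throughout**.

$(H_0)$ $S$ is compact and, after a translation, $0\in S$.

$(H_1)$ For $j=0,\dots,r$, the function $F^j(\cdot,\xi)$ is continuous and $\mathbb E\max_S|F^j(\cdot,\xi)|<\infty$.

$(H_2)$ For $j=1,\dots,r$, the function $F^j(\cdot,\xi)$ is $\kappa(\xi)$-Lipschitz, with $\mathbb E\kappa^2<\infty$.

$(H_3)$ Let $\tilde F(x,\xi)=F(x,\xi)-F(0,\xi)-f(x)+f(0)$. The smallest closed subspace $\mathcal V$ of $C(S,\mathbb R^r)$ that contains $\tilde F(\cdot,\xi)$ almost surely contains all linear maps.

For instance, $(H_3)$ holds for $F(x,\xi)=C(\xi)x$ when the entries of $C(\xi)$ have a nonsingular covariance matrix. The next hypotheses are used only where indicated.

$(H_4)$ $S$ is convex and $F^1(\cdot,\xi),\dots,F^r(\cdot,\xi)$ are convex.

$(H_5)$ $\xi=(\zeta,\eta)$ and $F(x,\xi)=G(x,\zeta)+\eta x$. Here $\eta$ is a centered, square integrable $r\times n$ matrix, independent of $\zeta$, with a bounded density.

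$(H_6)$ $S$ is a polytope and each of $f^1,\dots,f^r$ is a maximum of finitely many affine functions.

**Remark 3.1.** $(H_5)$ implies $(H_3)$. By independence, a continuous linear functional vanishing on $\mathcal V$ vanishes almost surely on $\eta$, hence on all linear maps. The Hahn-Banach theorem concludes.

We use two standard facts [7, 16]. For every $x\in S$ there is $y\in E(g)$ with $g(y)\le g(x)$. For a convex problem, $E^w(g)$ is the union of the sets $\operatorname{argmin}_Sg_\lambda$, $\lambda\in\Delta$. Put
$$S_x=\{y\in S: f(y)\le f(x)\}.$$
The first lemma is essentially contained in [5].

**Lemma 3.1.** *Almost surely, $\limsup E_N^w\subset E^w$, and for every $x\in S$ there are $x_N\in E_N$ whose cluster points all lie in $S_x$. In particular $\overline{E^s}\subset\liminf E_N$.*

*Proof.* Each $\hat F^j_N$ converges uniformly to $f^j$ almost surely [19, Theorem 7.48]. Strict domination persists under small perturbations, which gives the first claim. For the second, take $x_N\in E_N$ with $\hat F_N(x_N)\le\hat F_N(x)$. □

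Put $Z_N=N^{-1/2}\sum_{i\le N}\tilde F(\cdot,\xi_i)$. The maps $\hat F_N$ and $f+N^{-1/2}Z_N$ differ by a constant vector, so they have the same Pareto sets.

**Lemma 3.2.** *For $H\in\mathcal V$ and $\epsilon>0$, we have $\liminf_N\mathbb P(\|Z_N-H\|<\epsilon)>0$. Almost surely, every $H\in\mathcal V$ is a cluster point of $(Z_N)$.*

*Proof.* By $(H_2)$ and the central limit theorem for Lipschitz processes [12], $Z_N$ converges in law in $C(S,\mathbb R^r)$ to a centered Gaussian element with the covariance of $\tilde F$. Its support is the intersection of the kernels of the functionals of zero variance [3], which is $\mathcal V$. This proves the first claim.

Hence $\|Z_N-H\|<\epsilon$ occurs infinitely often with positive probability. This event is invariant under finite permutations of the sample, so it has probability one by the Hewitt-Savage law. Finally, $\mathcal V$ is separable. □

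The next lemma uses a device familiar in bilevel optimization [15]: adding a small multiple of one function to all the lower level objectives.

**Lemma 3.3.** *Let $g_i=f+t_iH_i$, where $t_i\downarrow0$ and $H_i\to h\mathbf 1$ in $C(S,\mathbb R^r)$.*

*(a) If $x_i\in E^w(g_i)$, then $h(x_i)\le\min_{S_{x_i}}h+o(1)$.*

*(b) If $x\in E^w$, there are $x_i\in E(g_i)$ with $h(x_i)\le h(x)+o(1)$.*

*Proof.* Let $\epsilon_i=\|H_i-h\mathbf 1\|$. A point $y\in S_{x_i}$ with $h(y)<h(x_i)-2\epsilon_i$ would satisfy $g_i(y)<g_i(x_i)$. This proves (a).

For (b), take $x_i\in E(g_i)$ with $g_i(x_i)\le g_i(x)$. Some $j$ satisfies $f^j(x_i)\ge f^j(x)$. For this $j$ we get $H_i^j(x_i)\le H_i^j(x)$, so $h(x_i)\le h(x)+2\epsilon_i$. □

Assume $(H_4)$ for the rest of this section. Consider the face of the epigraph of $f_\mu|_S$ having $(x,f_\mu(x))$ in its relative interior. It is the graph of $f_\mu$ over a compact convex set $\Phi(x)$, with $x\in\operatorname{ri}\Phi(x)$. Since $f_\mu$ is affine on $\Phi(x)$, so is each convex function $f^j$.

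Let $L(x)$ be the linear space parallel to $\Phi(x)$, and define the linear map $A:\mathbb R^r\to L(x)$ by
$$f_\lambda(x+a)=f_\lambda(x)+\langle A\lambda,a\rangle\qquad(x+a\in\Phi(x)).$$
The directions of $L(x)$ along which $f$ is constant are those orthogonal to $\operatorname{Im}A$.

**Definition 3.1.** *For $x\in E^w$, let $\Lambda(x)=\{\lambda\in\Delta:x\in\operatorname{argmin}_Sf_\lambda\}$ and*
$$d(x)=\dim L(x),\qquad q(x)=d(x)-\operatorname{rank}A,\qquad k(x)=\dim\Lambda(x).$$
*The defect of $x$ is $\delta(x)=\max(q(x)-k(x),0)$. We put*
$$\Sigma_m=\{x\in E^w: d(x)\le r-1,\ \delta(x)\le m\},\qquad X=\{x\in E^w:q(x)=0\}.$$

**Lemma 3.4.** *Let $x\in E^w$ and $T=\mathbf 1^\perp\subset\mathbb R^r$.*

*(a) $A$ vanishes on $\Lambda(x)$, $A(T)=\operatorname{Im}A$, and $k\le\dim(T\cap\ker A)=r-1-d+q$. Hence $\delta=0$ implies $d\le r-1$, and $X\subset\Sigma_0$.*

*(b) $x\in X$ if and only if $x$ is an extreme point of $S_x$.*

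*(c) $x$ lies in a compact convex set on which $f$ is constant and whose extreme points belong to $X$.*

*Proof.* (a) For $\lambda\in\Lambda(x)$, the function $f_\lambda$ is constant on $\Phi(x)$, so $A\lambda=0$. The rest follows from $\mathbb R^r=T\oplus\mathbb R\lambda$.

(b) A convex function that is maximal at a relative interior point is constant. So a segment of $S$ centered at $x$ lies in $S_x$ if and only if $f$ is constant on it.

(c) Take the face of $S_x$ having $x$ in its relative interior. For the same reason $f$ is constant on it. Its points $y$ therefore belong to $E^w$ and satisfy $S_y=S_x$. Apply (b). □

## 4. RESULTS IN THE DECISION SPACE $\mathbb R^n$

We begin with the two main results.

**Theorem 4.1.** *Assume $(H_4)$. Let $x\in E^w$ satisfy $d(x)\le r-1$, and let $U$ be an open neighborhood of $x$.*

*(a) If $\delta(x)=0$, then $\liminf_N\mathbb P(E_N^p\cap U\ne\emptyset)>0$. Almost surely, $\overline{\Sigma_0}\subset\limsup E_N$.*

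*(b) Under $(H_5)$, there is $c>0$ such that $\mathbb P(E_N^p\cap U\ne\emptyset)\ge cN^{-\delta(x)/2}$ for all large $N$. Almost surely,*
$$\overline{\Sigma_2}\subset\limsup E_N.$$

**Theorem 4.2.** *Assume $(H_4)$ and $(H_6)$.*

*(a) Almost surely,*
$$\liminf E_N=\liminf E_N^w=E^s,\qquad \limsup E_N^w\subset\{x\in E^w:\delta(x)\le2\}.$$
*If $E^w=E^s$, then almost surely $E_N^w=E^w$ for all large $N$. Otherwise, almost surely $(E_N^w)$ has no limit for $\mathbb H$.*

*(b) Under $(H_5)$, almost surely*
$$\limsup E_N=\limsup E_N^w=\Sigma_2.$$
*If moreover $\kappa$ has moments of all orders, then for each $x\in E^w$ with $d(x)\le r-1$ there are $c,C>0$ such that, for all large $N$,*
$$cN^{-\delta(x)/2}\le\mathbb P(x\in E_N)\le\mathbb P(x\in E_N^w)\le CN^{-\delta(x)/2}.$$

The proof of Theorem 4.1 uses three lemmas. The first reduces the problem to $\delta$ equations. For a general convex problem we have no regularity for these equations, and we retain only a topological property.

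Call a compact set $\mathcal C\subset\mathbb R^\delta\times\mathbb R^\delta$ *essential* if, for every continuous $\gamma:\mathbb R^{2\delta}\to[-1,1]^\delta$, some $(\nu,s)\in\mathcal C$ satisfies $\gamma(\nu,s)=\nu$. For $\delta=0$ this means that $\mathcal C$ is nonempty. The property is preserved by the maps $(\nu,s)\mapsto(\nu,as+Q\nu)$, where $a\neq0$ and $Q$ is a matrix.

**Lemma 4.1.** *Let $x,U$ be as in Theorem 4.1, and let $\delta=\delta(x)$. There exist*

- *a linear map $H_0:\mathbb R^n\to\mathbb R^r$,*
- *a subspace $L_3\subset\mathbb R^n$, identified isometrically with $\mathbb R^\delta$,*
- *a linear surjection $\Theta:\mathbb R^r\to\mathbb R^\delta$ vanishing at some point of $\Delta$,*
- *a vector $b\in\mathbb R^\delta$ and numbers $\epsilon,t_0>0$,*

*with the following property. Let $0<t\le t_0$ and $\|H-H_0\|\le\epsilon$, and suppose that $g=f+tH$ has convex components. Then there is an essential set $\mathcal C\subset[-1,1]^\delta\times\{s\in L_3:|s|\le1\}$ such that, for each $(\nu,s)\in\mathcal C$, some $\lambda\in\Delta$ with $\lambda>0$ satisfies*
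$$\Theta\lambda=t(b+\nu),\qquad U\cap\operatorname{argmin}_S\big(g_\lambda-t\langle s,\cdot\rangle\big)\ne\emptyset.$$

*Proof.* **Step 1: coordinates.** Write $L=L(x)$, and fix $\rho>0$ such that $x+a\in\Phi(x)$ whenever $a\in L$ and $|a|\le\rho$. Decompose orthogonally
$$L=L_1\oplus L_2\oplus L_3,\qquad L_1=\operatorname{Im}A,\quad\dim L_2=\min(q,k),\quad\dim L_3=\delta.$$
Fix $\lambda_*\in\operatorname{ri}\Lambda(x)$. Since $d\le r-1$, Lemma 3.4(a) gives $\dim(T\cap\ker A)\ge q$. So there are linear injections
$$J_1:L_1\to T,\qquad J_2:L_2\to T\cap\ker A,\qquad J_3:\mathbb R^\delta\to T\cap\ker A$$
whose images are in direct sum, with $AJ_1=\mathrm{Id}$ and with $\operatorname{Im}J_2$ parallel to $\Lambda(x)$.

Let $p=p_1+p_2$ range over the closed unit ball $\mathcal B$ of $L_1\oplus L_2$, and $\nu$ over $[-1,1]^\delta$. Put
$$\lambda'=\lambda_*+J_2p_2,\qquad\beta=J_1p_1+J_3\nu.$$
After multiplying the three injections by a small $\alpha\in(0,1]$, we have for all $p,\nu$
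$$\lambda'\in\Lambda(x),\qquad A\beta=\alpha p_1,\qquad|\beta|_\infty<1/r,\qquad\max_S|f_\beta-f_\beta(x)|\le1/4.$$
Choose a linear map $B:\mathbb R^r\to L_2$ with $B\lambda_*=0$ and $BJ_2=\alpha\,\mathrm{Id}$. Choose $\Theta$ vanishing on $\lambda_*$, $\operatorname{Im}J_1$ and $\operatorname{Im}J_2$, with $\Theta J_3=\mathrm{Id}$. Put $\epsilon=\min(1/10,\alpha\rho/12)$. Shrink $U$ so that $|f_\beta-f_\beta(x)|\le\epsilon$ on $U\cap S$ for all $p,\nu$.

**Step 2: a peak function.** Let $S'=S\cap(x+L^\perp)$. We find $c_0\ge1$ and a linear form $\ell$ such that $\varphi=c_0f_\mu+\ell$ is constant on $\Phi(x)$ and
$$\varphi\ge\varphi(x)-\epsilon\ \text{ on }S',\qquad\varphi\ge\varphi(x)+1\ \text{ on }S'\setminus U.\tag{1}$$
This is a finite dimensional form of the Bishop-de Leeuw description of extreme points (see [17]).

Let $K$ be the epigraph of $f_\mu|_{S'}$, and let $K'$ be the convex hull of its graph over the compact set $S'\setminus U$. By the definition of $L$, the point $\bar x=(x,f_\mu(x))$ is extreme in $K$. So it lies outside the closed convex set $(1-\epsilon/2)K+(\epsilon/2)K'$. If $K'\ne\emptyset$, strict separation gives an affine function $e$ with $e(\bar x)=0$ and
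$$(1-\epsilon/2)\inf_Ke+(\epsilon/2)\min_{K'}e>0.$$
As $\inf_Ke\le0$, we may normalize so that $\min_{K'}e=1$. Then $e\ge-\epsilon$ on $K$. In particular the coefficient of the last variable in $e$ is nonnegative. If $K'=\emptyset$, take $e=0$.

The Lipschitz convex function $f_\mu$ has a subgradient $v$ at $x$. Up to an additive constant,
$$y\mapsto e(y,f_\mu(y))+f_\mu(y)-\langle v,y\rangle$$
has the required form and satisfies (1). Adding $\langle v',y\rangle$ for a suitable $v'\in L$ makes it constant on $\Phi(x)$, and does not affect (1).

**Step 3: minimization on $S'$.** Put $H_0(y)=\ell(y)\mathbf 1+B^\top y$ and $b=c_0\Theta\mu$. Define
$$\lambda=\lambda(p,\nu)=(1-c_0t)\lambda'+t(c_0\mu+\beta).$$
For $t_0$ small enough and $0<t\le t_0$, we have $c_0t<1$ and
$$\lambda\in\Delta,\qquad\lambda>0,\qquad\Theta\lambda=t(b+\nu),\qquad|B\lambda-\alpha p_2|\le\alpha/2.$$
For $g$ as in the statement,
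$$g_\lambda=(1-c_0t)f_{\lambda'}+t\big(\varphi+f_\beta+\langle B\lambda,\cdot\rangle+(H-H_0)_\lambda\big).$$
The point $x$ minimizes $f_{\lambda'}$, and $\langle B\lambda,\cdot\rangle$ is constant on $S'$. By (1), $g_\lambda-g_\lambda(x)$ is at least $t(3/4-2\epsilon)>0$ on $S'\setminus U$, and at least $-4\epsilon t$ on $S'\cap U$. Hence
$$\operatorname{argmin}_{S'}g_\lambda\subset U,\qquad\min_{S'}g_\lambda\ge g_\lambda(x)-4\epsilon t.\tag{2}$$
Both $f_{\lambda'}$ and $\varphi$ are constant on $\Phi(x)$. So for $a\in L$ with $|a|\le\rho$,
$$g_\lambda(x+a)\le g_\lambda(x)+t\langle\alpha p_1+B\lambda,a\rangle+2\epsilon t.\tag{3}$$

Let $\Gamma(p,\nu)$ be the set of $\sigma\in L$ such that $g_\lambda-t\langle\sigma,\cdot\rangle$ attains its minimum over $S$ at a point of $S'$. By (2), that point lies in $U$. The set $t\Gamma(p,\nu)$ is the subdifferential at $0$ of the convex function
$$L\ni a\mapsto\min\{g_\lambda(y):y\in S\cap(x+a+L^\perp)\},$$
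which is finite near $0$. Thus $\Gamma$ has nonempty convex values. Its graph is closed, by the compactness of $S'$.

For $\sigma\in\Gamma(p,\nu)$ and $a\in L$ with $|a|\le\rho$, we have $t\langle\sigma,a\rangle\le g_\lambda(x+a)-\min_{S'}g_\lambda$. By (2) and (3), $|\sigma-\alpha p_1-B\lambda|\le6\epsilon/\rho\le\alpha/2$. Therefore
$$|\sigma-\alpha p|\le\alpha.\tag{4}$$

**Step 4: a fixed point.** Let
$$\mathcal C=\{(\nu,s)\in[-1,1]^\delta\times L_3:\ s\in\Gamma(p,\nu)\text{ for some }p\in\mathcal B\}.$$
This set is compact, and (4) gives $|s|\le\alpha\le1$ on it. It remains to show that it is essential.

Let $\gamma$ be given. Write $\sigma=\sigma'+\sigma''$ with $\sigma'\in L_1\oplus L_2$ and $\sigma''\in L_3$. By Kakutani's theorem, the set-valued map
$$(p,\nu,\sigma)\mapsto\{\operatorname{proj}_{\mathcal B}(p-\sigma'/\alpha)\}\times\{\gamma(\nu,\sigma'')\}\times\Gamma(p,\nu)$$
has a fixed point in $\mathcal B\times[-1,1]^\delta\times\{\sigma\in L:|\sigma|\le2\alpha\}$. At this point (4) gives $p-\sigma'/\alpha\in\mathcal B$, so $\sigma'=0$. Thus $(\nu,\sigma)\in\mathcal C$ and $\gamma(\nu,\sigma)=\nu$. □

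The second lemma converts the topological property into a volume bound. It adapts the grid argument that relates dimension to measure, which goes back to Nöbeling and Szpilrajn (see [11, Chapter VII]).

**Lemma 4.2.** *For $\delta\ge1$ there are $c,R>0$ with the following property. For every essential set $\mathcal C$, the $\delta\times\delta$ matrices $Q$ satisfying*
$$|Q|\le R,\qquad\operatorname{vol}\{s+Q\nu:(\nu,s)\in\mathcal C\}\ge c$$
*form a set of Lebesgue measure at least $c$.*

*Proof.* Choose a linear automorphism $\pi$ of $\mathbb R^{2\delta}$ any $\delta$ of whose coordinates are linearly independent on $\{0\}\times\mathbb R^\delta$. Scale it so that $|\nu|_\infty\le\frac12|\pi(\nu,s)|_\infty$. For each set $I$ of $\delta$ indices, the corresponding coordinates can be written as $\pi_I(\nu,s)=M_I(s+Q_I\nu)$, with $M_I$ invertible. We claim that
$$\sum_I\operatorname{vol}\pi_I(\mathcal C)\ge1.\tag{5}$$

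Suppose not. For $\theta$ uniform in $[0,1]^{2\delta}$, the event $\theta_I\in\pi_I(\mathcal C)+\mathbb Z^\delta$ has probability at most $\operatorname{vol}\pi_I(\mathcal C)$. So some $\theta$ avoids all these events. By compactness there is $\tau\in(0,1/2)$ such that, at each point of $\mathcal C$, at most $\delta-1$ of the coordinates $\pi_i$ are within $\tau$ of $\theta_i+\mathbb Z$.

Let $\chi_i:\mathbb R\to\mathbb R$ equal $\theta_i+m+\frac12$ on $[\theta_i+m+\tau,\theta_i+m+1-\tau]$ for each $m\in\mathbb Z$, and interpolate linearly in between. The map $\chi=(\chi_i)$ moves each coordinate by at most $1$. It sends $\pi(\mathcal C)$ into a countable union of affine spaces of dimension $\delta-1$.

Let $\psi$ be the $\nu$-component of $\pi^{-1}\chi\pi$. Then $|\psi(\nu,s)-\nu|_\infty\le1/2$, and $\psi(\mathcal C)$ is a null subset of $\mathbb R^\delta$. Choose $\nu_*\in[-\frac12,\frac12]^\delta\setminus\psi(\mathcal C)$. The map $\gamma(\nu,s)=\nu_*+\nu-\psi(\nu,s)$ then shows that $\mathcal C$ is not essential. This proves (5).

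By (5), for some $I$ the volume of $\{s+Q_I\nu\}$ exceeds a positive constant depending only on $\delta$. Apply this to the image of $\mathcal C$ under $(\nu,s)\mapsto(\nu,s+Q\nu)$, for each $|Q|\le1$. With $R=1+\max_I|Q_I|$, it follows that the translates by the $-Q_I$ of the set in the statement cover the unit ball. □

**Lemma 4.3.** *Assume $(H_5)$, and let $\mathcal Z\subset\mathbb R^{r\times n}$ be a subspace of dimension $\delta\in\{1,2\}$, with a fixed Lebesgue measure. There is $C$ such that*
$$\mathbb P(\eta_1+\dots+\eta_m\in\mathcal T)\le Cm^{-\delta/2}$$
*for all $m\geq1$ and all Borel sets $\mathcal T$ whose sections parallel to $\mathcal Z$ have measure at most $1$.*

*Proof.* The density of $\eta_1+\eta_2$ is continuous. So its law is a mixture in which the uniform law on some cube has weight $w>0$. We take the cube in coordinates adapted to $\mathcal Z\oplus\mathcal Z^\perp$.

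Among $\lfloor m/2\rfloor$ pairs, the number $M$ drawn from the cube is binomial with parameter $w$. Condition on everything except the $\mathcal Z$-components of those pairs. If $M\ge1$, the sum of these components has a density bounded by $CM^{-\delta/2}$. The probability is therefore at most $C'\mathbb E(1+M)^{-\delta/2}$. Since $\mathbb E(1+M)^{-1}\le2/(wm)$, Jensen's inequality concludes. □

*Proof of Theorem 4.1.* The set of $g$ with $E^p(g)\cap U\ne\emptyset$ is an $F_\sigma$, so our events are measurable. Upper limits are closed and $\mathbb R^n$ has a countable base. For the two inclusions it therefore suffices to show, for each fixed $x$ and $U$, that almost surely $E_N^p$ meets $U$ infinitely often. Put $t=N^{-1/2}$, with $N$ large.

If $\delta=0$, Lemma 4.1 shows that $E_N^p$ meets $U$ whenever $\|Z_N-H_0\|\le\epsilon$. Lemma 3.2 gives (a).

Now assume $(H_5)$ and $\delta\ge1$. Write $Z_N=Z_N'+W_N$, where $W_N=t\sum_{i\le N}\eta_i$ and $Z_N'$ depends only on the $\zeta_i$. As in Lemma 3.2, the event $\|Z_N'\|\le\epsilon/2$ has probability bounded away from zero for large $N$.

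For $z\in L_3$ and a linear map $Q:\mathbb R^\delta\to L_3$, put
$$K_{z,Q}(y)=\langle z,y\rangle\mathbf 1+(Q\Theta)^\top y.$$
The properties of $\Theta$ make $(z,Q)\mapsto K_{z,Q}$ injective. So every $r\times n$ matrix is uniquely of the form $W=H_0+W'+K_{z,Q}$, with $W'$ in a fixed complementary subspace.

Fix $Z_N'$ with $\|Z_N'\|\le\epsilon/2$. Let $W'$ lie in a fixed small ball on which $\|W'\|\le\epsilon/2$. Lemma 4.1 applies to $H=Z_N'+H_0+W'$ and gives a set $\mathcal C$. For $(\nu,s)\in\mathcal C$ and the corresponding $\lambda$,
$$\big(f+t(Z_N'+W)\big)_\lambda=g_\lambda+t\langle z+tQ(b+\nu),\cdot\rangle.$$
Call $W$ *successful* if $E^p(f+t(Z_N'+W))$ meets $U$. We have shown that $W$ is successful whenever
$$z\in-tQb-t\{s/t+Q\nu:(\nu,s)\in\mathcal C\}.$$
By Lemma 4.2, for a set of matrices $|Q|\le R$ of measure at least $c$, this set of $z$ has volume at least $ct^\delta$. It also lies in a ball independent of $N$.

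Restrict the successful matrices to a fixed bounded set containing all those just found. In each section parallel to $\mathcal Z=\{K_{z,0}:z\in L_3\}$, keep only the part inside the largest ball $|z|\le a$ in which the section has volume at most $t^\delta$. Call the resulting set $\mathcal T_N$, and put $\mathcal T_N=\emptyset$ if $\|Z'_N\|>\epsilon/2$. This set depends measurably on the $\zeta_i$, and on them only. When $\|Z_N'\|\le\epsilon/2$, Fubini's theorem gives $\operatorname{vol}\mathcal T_N\ge c't^\delta$.

Since $\eta$ has a bounded density and finite variance, the density of $W_N$ converges uniformly to a nondegenerate Gaussian density [2, Theorem 19.1]. Hence the events $\mathcal A_N=\{W_N\in\mathcal T_N\}$ satisfy
$$\mathbb P(\mathcal A_N)\ge c''N^{-\delta/2}\tag{6}$$
for large $N$. This proves the probability bound in (b).

Suppose that $\delta\le2$, so that $\sum\mathbb P(\mathcal A_N)=\infty$. Let $M>N$. The sections of $\sqrt M\,\mathcal T_M$ have volume at most $1$. Conditioning on all the $\zeta_i$ and on $\eta_1,\dots,\eta_N$, we get from Lemma 4.3
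$$\mathbb P(\mathcal A_N\cap\mathcal A_M)\le C(M-N)^{-\delta/2}\,\mathbb P(\mathcal A_N).$$
Together with (6), this gives, for large $m$,
$$\sum_{N,M\le m}\mathbb P(\mathcal A_N\cap\mathcal A_M)\le C'\Big(\sum_{N\le m}\mathbb P(\mathcal A_N)\Big)^2.$$
By the Kochen-Stone lemma [13], infinitely many $\mathcal A_N$ occur with probability at least $1/C'$. So $E_N^p$ meets $U$ infinitely often with positive probability. By the Hewitt-Savage law this probability is one. □

*Proof of Theorem 4.2.* Under $(H_6)$ there are finitely many sets $\Phi(x)$. They are polytopes, which we call cells.

The midpoint convexity gaps of $F^j(\cdot,\xi)$ on a cell are nonnegative and have mean zero. By continuity, $F(\cdot,\xi)$ is almost surely affine on every cell. So if $x$ minimizes $(\hat F_N)_\lambda$, all points of $\Phi(x)$ do. Thus $E_N^w$ and $E_N^p$ are unions of cells.

The event $x\in E_N^w$ and the integers of Definition 3.1 depend only on $\Phi(x)$, so there are finitely many cases to consider. Each $x$ has an open neighborhood $U_x$ meeting only cells that contain $x$. Hence
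$$\text{a union of cells meets }U_x\text{ if and only if it contains }x.\tag{7}$$

**An upper estimate.** Let $x\in E^w$ have $\delta=q-k\ge1$. Choose independent vectors $v_1,\dots,v_q$ with $x+v_i\in\Phi(x)$ and $f(x+v_i)=f(x)$. Let $Y_N$ be the $q\times r$ matrix with rows $N(\hat F_N(x+v_i)-\hat F_N(x))$. This is a centered random walk. By $(H_3)$ its steps have a nonsingular covariance. Esseen's concentration inequality [8] therefore gives, for every ball $\mathcal B$ of radius one,
$$\mathbb P(Y_N\in\mathcal B)\le CN^{-qr/2}.\tag{8}$$

Suppose that $x$ minimizes $(\hat F_N)_\lambda$ for some $\lambda\in\Delta$, and that $\|Z_N\|\le a$, where $a\ge1$. Then
$$Y_N\lambda=0,\qquad|Y_N|\le Ca\sqrt N.$$
The polytope $\Lambda(x)$ is defined in $\Delta$ by the finitely many inequalities $f_\lambda(v)\ge f_\lambda(x)$, where $v$ is a vertex of a cell. Our $\lambda$ violates them by at most $2a/\sqrt N$. By Hoffman's error bound [10], it is within $Ca/\sqrt N$ of $\Lambda(x)$.

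Fix an $N^{-1/2}$-net of $\Lambda(x)$ with at most $CN^{k/2}$ points. Some point $\lambda'$ of this net satisfies $|Y_N\lambda'|\le Ca^2$. For each $\lambda'$, the set
$$\{Y:|Y|\le Ca\sqrt N,\ |Y\lambda'|\le Ca^2\}$$
is covered by $Ca^{2q}(a\sqrt N)^{q(r-1)}$ unit balls. By (8),
$$\mathbb P(x\in E_N^w,\ \|Z_N\|\le a)\le Ca^{q(r+1)}N^{-\delta/2}.\tag{9}$$

**Proof of (a).** The $Z_N$ lie in a finite dimensional space. By the law of the iterated logarithm, almost surely $\|Z_N\|\le\log N$ for large $N$. If $\delta\ge3$, the bound (9) with $a=\log N$ is summable, so $x\in E_N^w$ only finitely often. Together with (7) and Lemma 3.1, this gives the inclusion for the upper limit.

If $x\notin E^s$, take $y\in S_x\setminus\{x\}$. By Lemma 3.2, $Z_N$ tends to $\langle x-y,\cdot\rangle\mathbf 1$ along a subsequence. Along it we eventually have $\hat F_N(y)<\hat F_N(x)$. By (7), $x\notin\liminf E_N^w$. Lemma 3.1 gives the opposite inclusion.

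If $E^w=E^s$, then Lemma 3.1 and (7) give $E_N^w=E^w$ for large $N$. Conversely, if $(E_N^w)$ converges, its upper and lower limits agree. By Theorem 4.1(a), this has positive probability only if $X\subset E^s$. By Lemma 3.4(c), each point of $E^w$ then has the same outcome as a point of $E^s$, and so equals it.

**Proof of (b).** If $d(x)\ge r$, the linear part of $\hat F_N$ on $\Phi(x)$ is an $r\times d$ matrix with a density. It has rank $r$ almost surely. So no $(\hat F_N)_\lambda$, $\lambda\in\Delta$, is constant on $\Phi(x)$, and $x\notin E_N^w$. With (a) and (7), this gives $\limsup E_N^w\subset\Sigma_2$. Theorem 4.1(b) gives equality and, by (7), the lower probability bound.

The upper bound is trivial if $\delta=0$. Otherwise, split the sample into two halves. If $\|Z_N\|>a/2$, the normalized sum of one half has norm greater than $a/4$. Condition on that half and apply (8) to the other. The covering used for (9) then gives
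$$\mathbb P(x\in E_N^w,\ a/2<\|Z_N\|\le a)\le Ca^{q(r+1)}N^{-\delta/2}\sup_M\mathbb P(\|Z_M\|>a/4).$$
By the Marcinkiewicz-Zygmund inequality, each moment of $\|Z_M\|$ is bounded in $M$. Sum over $a=2,4,8,\dots$ and add (9) with $a=1$. □

We now turn to the optimal values of problem $(D)$. Define the *pessimistic value*
$$V^+=\inf_{x\in S}\max_{y\in S_x}f^0(y)=\inf_{x\in E}\max\{f^0(y):y\in S,\ f(y)=f(x)\}.$$
The next theorem needs no convexity.

**Theorem 4.3.** *If $f^0$ is affine, then almost surely*
$$\liminf V_N=V,\qquad\limsup V_N=V^+.$$
*Thus $V_N\to V$ almost surely if and only if $V=V^+$.*

*Proof.* Lemma 3.1 and the uniform convergence of $\hat F^0_N$ give $\liminf V_N\ge V$ and $\limsup V_N\le V^+$.

Let $h=f^0-f^0(0)$. By Lemma 3.2, $Z_N\to h\mathbf 1$ along a subsequence. There Lemma 3.3(b), applied to a solution of $(D)$, gives $V_N\le V+o(1)$.

Along another subsequence $Z_N\to-h\mathbf 1$. There Lemma 3.3(a) shows that any $x_N\in E_N^w$ satisfy
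$$f^0(x_N)\ge\max_{S_{x_N}}f^0-o(1)\ge V^+-o(1).\qquad\square$$

Call a continuous function on $S$ *admissible* if it is quasiconcave on every segment on which $f$ is constant. Continuous quasiconcave functions are admissible, and so are all functions $\phi\circ f$.

**Theorem 4.4.** *Assume $(H_4)$.*

*(a) If $f^0$ is admissible, then $\liminf V_N=V$ almost surely.*

*(b) We have $V_N\to V$ almost surely for every $F^0$ with admissible mean if and only if $X\subset\overline{E^s}$.*

*Proof.* By Lemma 3.4(c), an admissible function attains its minimum over $E^w$ in $X$. So (a) follows from Theorem 4.1(a) and Lemma 3.1. The sufficiency in (b) follows from Lemma 3.1.

For necessity, we first show that every open set $U$ meeting $X$ contains some set $S_y$. Let $x\in X\cap U$. By Lemma 3.4(b), $x$ lies outside the convex hull of the compact set $S_x\setminus U$. So there is a linear form $h$ with $h>h(x)$ on that set. The deterministic function
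$$f^0(y)=|f(y)-f(x)|+\max(h(y)-h(x),0)$$
is admissible, with $V=0$. Since $V_N\to0$, there are $x_N\in E_N^w$ with $f(x_N)\to f(x)$ and $h(x_N)\le h(x)+o(1)$.

Along a subsequence where $Z_N\to-h\mathbf 1$, Lemma 3.3(a) gives $\max_{S_{x_N}}h\le h(x)+o(1)$. The upper limit of these sets $S_{x_N}$ lies in $S_x\cap\{h\le h(x)\}\subset U$. By compactness, one of them lies in $U$.

The set $U^*=\{y\in S:S_y\subset U\}$ is open in $S$ and contained in $U$. If it contains $y$, it contains $S_y$. Every $S_y$ contains a Pareto point, hence a point of $X$ by Lemma 3.4(c). Thus $U^*$ meets $X$.

Starting from $U_1=U$, we can therefore choose relatively open sets $U_i$ meeting $X$, with $\overline{U_{i+1}}\subset U_i^*$ and diameters tending to zero. Their common point $y$ satisfies $S_y\subset U_i$ for all $i$. Hence $y\in E^s\cap U$. □

Even when one large sample fails, the best of many independent samples succeeds.

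**Corollary 4.1.** *Assume $(H_4)$, and let $f^0$ be admissible. Suppose that $(H_2)$ holds also for $j=0$, and that all $F^j(0,\xi)$ are square integrable. If $M_N\to\infty$ and $M_N/N\to0$, then the minimum of $M_N$ independent copies of $V_N$ converges to $V$ in probability.*

*Proof.* Apply Chebyshev's inequality on a finite net of $S$ and to the sample mean of $\kappa$. It shows that the uniform error of $(\hat F_N^0,\hat F_N)$ exceeds a given $\epsilon$ with probability $O(1/N)$. So the largest error among the copies tends to zero in probability. By the argument of Lemma 3.1, the minimum is at least $V-o_{\mathbb P}(1)$.

Let $x\in X$ solve $(D)$, and let $U$ be a neighborhood of $x$. By Theorem 4.1(a), with probability tending to one the Pareto set of some copy meets $U$. This gives the opposite inequality. □

## 5. RESULTS IN THE OUTCOME SPACE $\mathbb R^r$

In the outcome space, the cluster set can be identified without $(H_5)$ or $(H_6)$.

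**Theorem 5.1.** *Assume $(H_4)$. Almost surely,*
$$\limsup\hat F_N(E_N)=f(E^w),\qquad\limsup_N\mathbb H\big(\hat F_N(E_N),f(E)\big)=\mathbb D\big(f(E^w),f(E)\big).$$
*Thus the images of the SAA Pareto sets converge almost surely to $f(E)$ if and only if $f(E)$ is dense in $f(E^w)$.*

*Proof.* By uniform convergence and compactness, $\limsup\hat F_N(E_N)=f(\limsup E_N)$. Theorem 4.1(a) and Lemma 3.1 give $X\subset\limsup E_N\subset E^w$, and Lemma 3.4(c) gives $f(X)=f(E^w)$. This proves the first identity. It follows that
$$\limsup_N\mathbb D\big(\hat F_N(E_N),f(E)\big)=\mathbb D\big(f(E^w),f(E)\big).$$

For $x\in E$, the map $f$ is constant on $S_x$. So Lemma 3.1 gives $f(E)\subset\liminf\hat F_N(E_N)$. Since $f(E)$ is totally bounded, $\mathbb D(f(E),\hat F_N(E_N))\to0$. This last fact is Proposition 5.2 of [5]. □

**Theorem 5.2.** *Assume $(H_4)$. Almost surely, for every continuous $\phi$,*
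$$\liminf V_N^O=\min_{x\in E^w}\phi(f(x)),\qquad\limsup V_N^O\le V^O.$$
*Thus $V_N^O\to V^O$ almost surely if and only if $\phi\circ f$ has the same infimum over $E$ and over $E^w$. If $f$ is affine, then $\limsup V_N^O=V^O$ almost surely.*

*Proof.* The two displayed relations follow from Theorem 5.1 and the inclusion $f(E)\subset\liminf\hat F_N(E_N)$.

Suppose that $f$ is affine. Let $h=\sum_j(f^j-f^j(0))$, and take a subsequence along which $Z_N\to h\mathbf 1$. Given any $x_N\in E_N$, choose $y_N\in E\cap S_{x_N}$. By Lemma 3.3(a),
$$|f(x_N)-f(y_N)|_1=h(x_N)-h(y_N)\to0.$$
Hence $V_N^O\ge V^O-o(1)$ along this subsequence. □

## 6. ILLUSTRATIVE EXAMPLES

In all three examples $F(x,\xi)=f(x)+\eta x$, where $\eta$ has independent standard normal entries. Hypotheses $(H_0)$ to $(H_5)$ hold.

**Example 6.1 (three objectives versus four).** Let $r\ge2$ and
$$S=[0,1]^r\times[-1,1]^{r-1},\qquad f^j(u,z)=u_j-\frac1r\sum_iu_i,\qquad F^0(x,\xi)=|x|^2.$$
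The objectives sum to zero, so $E=S$ and $V=0$. At the origin, $\Phi(0)=\{0\}\times[-1,1]^{r-1}$ and $\Lambda(0)=\{\mu\}$. Hence $d=q=\delta=r-1$.

The set $E_N^w$ is a union of faces of $S$. So $V_N=0$ if it contains the origin, and $V_N\ge1$ otherwise. By Theorem 4.2, $\mathbb P(V_N=0)$ has order $N^{-(r-1)/2}$. With two or three objectives, SAA almost surely returns the true value infinitely often. With four or more, it almost surely does so only finitely often.

**Example 6.2 (convergence to a wrong front).** Let $S=[-1,1]$ and $f(x)=(0,x^2)$. Then $f(E)=\{(0,0)\}$.

Let $\bar\eta_1,\bar\eta_2$ be the sample means of the entries of $\eta$. For large $N$, the set $E_N$ is the segment joining $-\operatorname{sign}\bar\eta_1$ to $-\bar\eta_2/2$. So $\hat F_N(E_N)$ converges almost surely to $\{0\}\times[0,1]$. For $\phi(y)=-y_2$ we get $V_N^O\to-1$, while $V^O=0$.

This problem satisfies the hypotheses of Proposition 5.3 and Theorems 5.1 and 5.2 of [5], but not their conclusions. Under $(H_0)$ to $(H_4)$, Section 5 gives the exact additional conditions.

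**Example 6.3 (the inclusion in Theorem 4.1 can be strict).** Let $S$ be the product of $[-1,1]$ and the unit ball of $\mathbb R^2$, and let
$$f^1(u,z)=u+\frac{u^2}{2-|z|^2},\qquad f^2(u,z)=-u+\frac{u^2}{2-|z|^2}.$$
These functions are convex, and $E^w$ consists of the points with $u=0$ or $z=0$. Fix $z_0$ with $0<|z_0|<1$. All points of $E^w$ near $(0,z_0)$ have $d=2=r$, so $(0,z_0)\notin\overline{\Sigma_2}$.

Take a subsequence along which $Z_N$ tends to $(u,z)\mapsto-\langle z_0,z\rangle\mathbf 1$, and put $t=N^{-1/2}$. For large $N$, choose $\lambda\in\Delta$, $\lambda>0$, so that the linear term in $u$ of $(\hat F_N)_\lambda$ is $\sqrt{2t}\,u$. The minimum over $u$ is attained at $u=O(\sqrt t)$ and equals
$$t\Big(\tfrac12|z|^2-\langle z_0+o(1),z\rangle-1\Big).$$
The minimizers therefore tend to $(0,z_0)$, which belongs to $\limsup E_N$ almost surely. So $(H_6)$ cannot be dropped from Theorem 4.2(b).
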